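# Monotonicity in Bayesian Networks: Hardness by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Gaag, Bodlaender and Feelders stated that deciding whether a Bayesian network is monotone, in mode or in distribution, is $\text{coNP}^{\text{PP}}$-complete, and coNP-complete for polytrees. We give a short proof of this result that makes no use of the MAP problem. Its main step is to average a given probability with the values of the observable variables. For the resulting function the two concepts of monotonicity coincide, so that a single reduction serves for both. The proof also shows that coNP-hardness already holds for trees with one intermediate variable.

## 1 INTRODUCTION

The users of a Bayesian network often know in which direction its output should move. A physician, for example, expects that a worse test result will not make a serious diagnosis less probable. Van der Gaag, Bodlaender and Feelders [5] formalised such expectations as *monotonicity in mode* and *monotonicity in distribution*. Their main result is that verifying either property is $\text{coNP}^{\text{PP}}$-complete for arbitrary networks and coNP-complete for polytrees. Later work has addressed the problem of ordering values so as to obtain monotonicity [6], and the cost of verification in theory and in practice [10].

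The proof in [5], which is the one we compare with, has three stages. It starts from the hardness of the MAP problem, established by Park and Darwiche [8]. It then inspects their reductions to obtain hardness of a conditional variant of MAP. Finally, it attaches a gadget that moves the threshold of this variant to $\frac12$. The membership proof is omitted, and the result for distributions is asserted to follow from that for modes. The gadget does not yield this second result as it stands, however. Raising one of its variables makes the higher output value impossible, so the constructed network is isotone in distribution only if that value is impossible throughout.

In this paper, we reduce directly from satisfiability problems. One elementary lemma about an average takes the place of the MAP problem, its conditional variant and the shift of threshold, and it covers both concepts of monotonicity. It then remains only to write the average as a network.

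Several of our ingredients are known. An extra observable variable that acts as a switch occurs in [5]. The encoding of a formula by gates and the random selection of a clause are used in [8], and our tree adapts a naive Bayesian network of De Campos [3, Theorem 8]. Making a function monotone by adding a steep linear term is folklore, and placing an arbitrary function on the middle layer of the Boolean cube is familiar from slice functions [2]. Our contribution is their combination into one argument for all four hardness results.

Sections 2 and 3 fix the notation and recall the two concepts of monotonicity. Section 4 contains the proof, and Section 5 offers some concluding remarks.

## 2 BAYESIAN NETWORKS

A *Bayesian network* $\mathcal B=(G,\Gamma)$ consists of an acyclic digraph $G$, whose vertices are variables with finitely many values, and a set $\Gamma$ of tables. The table of a variable lists its distribution for each assignment to its parents; all entries are rational and explicitly given. The probability $\Pr(v)$ of an assignment $v$ to all variables is the product of the matching entries, one from each table. The network is a *polytree* if $G$ has no cycles even when directions are ignored.

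Some variables are designated as *observable*, one further variable $C$ is the *output*, and the others are *intermediate*. The values of each variable are totally ordered, and assignments to the observable variables are compared componentwise by $\preceq$. Binary variables have the values $0<1$.

We consider only assignments $z$ to the observable variables with $\Pr(z)>0$, as otherwise $\Pr(C\mid z)$ is undefined. Our hardness results do not depend on this convention, since the observable variables are jointly uniform in all networks that we construct.

## 3 CONCEPTS OF MONOTONICITY

We adopt the definitions from [5]. The *mode* $\top(C\mid z)$ is the most probable value of $C$ given $z$, with ties broken in favour of the lowest value.

**Definition 1** *A Bayesian network is*

*a.* isotone in mode *if $z\preceq z'$ implies $\top(C\mid z)\le\top(C\mid z')$;*

*b.* isotone in distribution *if $z\preceq z'$ implies $\Pr(C\le c\mid z')\le\Pr(C\le c\mid z)$ for every value $c$ of $C$.*

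The *antitone* properties are obtained by reversing the orderings of all observable variables. They therefore have the same complexity as the isotone ones.

For a binary output, isotonicity in distribution means that $\Pr(C=1\mid z)$ is non-decreasing in $z$. The mode then equals $1$ exactly if this probability exceeds $\frac12$.

## 4 COMPUTATIONAL COMPLEXITY

**Definition 2** *The* MIM *problem asks whether a given Bayesian network is isotone in mode. The* MID *problem asks whether it is isotone in distribution.*

We reduce from two standard problems.

- E-MAJSAT asks, for a Boolean formula $\varphi(x_1,\dots,x_n,y_1,\dots,y_r)$, whether there is an $x$ such that $\varphi(x,y)$ holds for more than half of all $y$. It is $\text{NP}^{\text{PP}}$-complete [7].
- 3-SAT asks whether a list of clauses, of at most three literals each, can be satisfied simultaneously. It is NP-complete [4].

Both will be read as asking whether a function $q\colon\{0,1\}^n\to[0,1]$ exceeds $\frac12$ somewhere.

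### 4.1 THE AVERAGE

Given such a function $q$, we add $n$ dummy arguments: for $x\in\{0,1\}^{2n}$, we write $q(x)$ for $q(x_1,\dots,x_n)$. With one further bit $b$, we define

$$
f(x,b)=\frac{g(x,b)+x_1+\dots+x_{2n}}{2n+1},
\qquad\text{where}\quad
g(x,b)=\begin{cases}q(x)&\text{if } b=0\\[2pt] \frac12&\text{if } b=1.\end{cases}
$$

A *network for $q$* is a network with binary observable variables $X_1,\dots,X_{2n},B$ and a binary output $C$, such that $\Pr(C=1\mid x,b)=f(x,b)$ for all $x$ and $b$.

**Lemma 1** *For any network for $q$, the following are equivalent:*

*a. $q(x)\le\frac12$ for all $x$;*

*b. the network is isotone in distribution;*

*c. the network is isotone in mode.*

**Proof**. (a ⇒ b) Raising a bit $x_i$ adds $1$ to the sum of the bits, while $g$ drops by at most $1$. Raising $b$ replaces $q(x)$ by $\frac12\ge q(x)$. So $f$ is non-decreasing in each argument.

(b ⇒ c) If $f$ is non-decreasing, then so is the indicator of $f>\frac12$, which is the mode.

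(c ⇒ a) Given $x_1,\dots,x_n$, we choose $x_{n+i}=1-x_i$, so that the $2n$ bits sum to $n$. Then $f(x,1)=\frac12$, and the mode at $(x,1)$ is $0$. By isotonicity, the mode at $(x,0)$ is $0$ as well. Hence $f(x,0)\le\frac12=f(x,1)$, that is, $q(x)\le\frac12$. □

### 4.2 ARBITRARY NETWORKS

Let $\varphi$ be an instance of E-MAJSAT, written with unary and binary connectives. We take $q(x)$ to be the fraction of all $y$ for which $\varphi(x,y)$ holds. The instance is negative exactly if $q\le\frac12$ everywhere.

Our network has the uniform binary roots $X_1,\dots,X_{2n}$, $B$ and $Y_1,\dots,Y_r$, of which the $Y_j$ are intermediate. Each connective of $\varphi$ becomes a variable that computes this connective from its operands. Let $E$ be the variable that holds the value of $\varphi$.

We add a binary variable $C_0$ with the parents $E$ and $B$. It copies $E$ if $B=0$ and is a fair coin if $B=1$. For $i=1,\dots,2n$, we add a binary variable $C_i$ that keeps a running average:

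$$
\Pr(C_i=1\mid C_{i-1},X_i)=\frac{i\cdot C_{i-1}+X_i}{i+1}.
$$

The output is $C=C_{2n}$.

**Lemma 2** *This construction takes polynomial time and yields a network for $q$.*

**Proof**. There are linearly many variables, each binary and with at most two parents. Let $p_i=\Pr(C_i=1\mid x,b)$. Given $x$ and $b$, the $Y_j$ are still independent and uniform, so $\Pr(E=1\mid x,b)=q(x)$ and $p_0=g(x,b)$. Summing the equations $(i+1)\,p_i=i\,p_{i-1}+x_i$ over $i=1,\dots,2n$ gives $p_{2n}=f(x,b)$. □

### 4.3 POLYTREES

Let $K_1,\dots,K_m$ be an instance of 3-SAT over $x_1,\dots,x_n$. We append $m-1$ empty clauses, which are always false, and take $q(x)$ to be the fraction of the $2m-1$ clauses that $x$ satisfies. A majority requires all $m$ original clauses, so again the instance is negative exactly if $q\le\frac12$ everywhere.

For $0\le i\le 2n$ and $1\le j\le 2m-1$, we define

$$
h_{ij}(x,b)=\begin{cases}x_i&\text{if } i\ge1\\ K_j(x)&\text{if } i=0,\ b=0\\ \frac12&\text{if } i=0,\ b=1.\end{cases}
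$$

The average of the $h_{0j}$ is $g$. Hence $f$ is the average of all $M=(2n+1)(2m-1)$ functions $h_t$, where $t=(i,j)$. Each $h_t$ reads only a set $S_t$ of at most four observable variables.

Our network has one intermediate variable $H$. Its only arcs lead from $H$ to $X_1,\dots,X_{2n}$, $B$ and $C$. The value of $H$ is a pair $(t,a)$, drawn by choosing $t$ uniformly and then choosing an assignment $a$ to $S_t$ uniformly. Given $H=(t,a)$:

- each variable in $S_t$ takes its value from $a$;
- every other observable variable is a fair coin;
- $C$ equals $1$ with probability $h_t(a)$.

**Lemma 3** *This construction takes polynomial time and yields a polytree that is a network for $q$.*

**Proof**. The digraph is a star, and $H$ has at most $16M$ values. Given any $t$, the observable variables are independent fair coins, both inside and outside $S_t$. They are thus jointly independent of $t$, so $t$ is still uniform after observing $(x,b)$. Since $a$ must agree with the observation, we find

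$$
\Pr(C=1\mid x,b)=\frac1M\sum_t h_t(x,b)=f(x,b). \qquad\square
$$

### 4.4 COMPLETENESS

**Lemma 4** *The* MIM *and* MID *problems belong to* $\text{coNP}^{\text{PP}}$*, and for polytrees to* coNP.

**Proof**. To refute isotonicity, we guess $z\preceq z'$ and compute $\Pr(c,z)$ and $\Pr(c,z')$ for every value $c$ of $C$. From these numbers we check in polynomial time that $z$ and $z'$ have positive probability and violate the relevant part of Definition 1. It remains to show how the numbers are computed.

Let $D$ be the product of the denominators of all entries in $\Gamma$; it has polynomially many bits. For an assignment $v$ to all variables, $D\cdot\Pr(v)$ is an integer that is computable in polynomial time. Now $D\cdot\Pr(c,z)$ counts the pairs $(v,k)$ in which $v$ extends $(c,z)$ and $k$ is an integer with $1\le k\le D\cdot\Pr(v)$. It is therefore a #P function, and any such function can be computed in polynomial time by binary search with a PP oracle [1, Chapter 17].

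For a polytree, no oracle is needed. Message passing without normalisation computes $\Pr(c,z)$ with polynomially many additions and multiplications [9]. Each intermediate number is a sum of at most exponentially many products of entries from distinct tables. It is thus a multiple of $1/D$ with polynomially many bits. □

We now have the full result.

**Theorem 1** *The* MIM *and* MID *problems are* $\text{coNP}^{\text{PP}}$*-complete. Restricted to polytrees, both are* coNP*-complete.*

**Proof**. Membership is Lemma 4. By Lemmas 1 and 2, the construction of Section 4.2 reduces the complement of E-MAJSAT to both problems. By Lemmas 1 and 3, the construction of Section 4.3 reduces the complement of 3-SAT to both problems for polytrees. □

## 5 CONCLUSIONS

We derived the hardness of verifying monotonicity, in mode and in distribution, from a single average. Its linear part makes the output isotone in all observable variables but the switch. Its dummy arguments bring any violation in the switch to the point where the mode changes.

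The constructions give somewhat more than Theorem 1 states. Both problems are $\text{coNP}^{\text{PP}}$-complete for binary networks with at most two parents per variable, and coNP-complete for trees of depth one with a single intermediate variable. In both cases, hardness persists under the promise that the network is isotone in all but one of its observable variables.
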